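# Block-Krylov Subspaces in Overlapping Copies of One Subspace: An Asymptotically Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund proved that the block-Krylov subspaces of the standard first-order formulation of an $l$-th-order linear dynamical system lie in $l$ copies of one subspace of the original state space. This compresses a Krylov basis by the factor $l$. We determine what can be achieved with $d$ copies that are arbitrary linear images of one subspace. The $d$ maps may depend on the matrix but not on the starting vectors, and they are not counted as storage. For every complex matrix, we construct such maps with a compression factor that is asymptotically arbitrarily close to $\lfloor (d+1)^2/4\rfloor$. For almost all systems of a given order, we prove a matching lower bound on the storage. The limit is taken with a fixed number of starting vectors, and with a Krylov dimension that tends to infinity more slowly than the state-space dimension. In this sense, Freund's factor is optimal for $l$ copies if, and only if, $l\le 2$.

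**AMS subject classification:** 65F30, 15A03, 15A23, 93B11.

## 1. Introduction.

Krylov-subspace methods for a linear dynamical system of order $l$, with state space $\mathbb C^{n_0}$, usually operate on a first-order formulation of dimension $N=ln_0$. An explicit basis of an $n$-dimensional block-Krylov subspace then has $ln_0n$ entries. Freund [7] showed that its $l$ block rows can be written as $WU^{(1)},\dots,WU^{(l)}$, with a single matrix $W\in\mathbb C^{n_0\times n}$ and triangular matrices $U^{(i)}$. Thus $l$ copies of one subspace reduce the storage of long vectors by the factor $l$.

The same structure underlies the second-order Arnoldi method [2], the two-level orthogonal Arnoldi procedure [10, 12], and the compact rational Krylov methods [3, 11, 17]. These methods extend it to other starting vectors and other linearizations, and in general they store one new short vector for each Krylov vector. A different saving is available for every matrix $\mathcal M$. One keeps every $d$-th Krylov vector and recovers the others with $I,\mathcal M,\dots,\mathcal M^{d-1}$. This is the principle of Neuenhofen's short representations [13], and the underlying splitting of a polynomial is of the kind used by Paterson and Stockmeyer [14].

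The first device shortens the stored vectors, and the second reduces their number. In both, the compression factor equals the number of copies. Nesting them multiplies the factors, but it also multiplies the numbers of copies. One might therefore expect that vectors $t$ times shorter and $q$ times fewer require $tq$ copies.

In this paper, we show that $t+q-1$ copies suffice for every matrix, up to an arbitrarily small relative loss and an additive term proportional to the number of starting vectors. We also show that fewer copies do not suffice for almost all $l$-th-order systems, when the number of starting vectors is fixed, $n\to\infty$, and $n/N\to0$. In this regime, the best factor obtainable from $d$ copies is $\lfloor(d+1)^2/4\rfloor$. The gain requires copies that overlap. If they lie in independent subspaces, as in [7], the factor is asymptotically at most $d$. We know of no earlier general construction with a factor larger than $d$, and of no earlier lower bound for arbitrary copies. Like those of [7], our results concern the structure of subspaces in exact arithmetic. They do not provide a numerical algorithm.

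Section 2 defines the representations under study. Section 3 states the main results, and Section 4 proves them. Section 5 applies them to higher-order systems and integro-differential-algebraic equations, and gives an explicit example. Section 6 contains concluding remarks.

All vectors, matrices, and polynomials are complex. We write $\otimes$ for the Kronecker product, $e_i$ for the unit vectors, and $\Pi_k$ for the space of polynomials of degree less than $k$. The largest geometric multiplicity of an eigenvalue of $\mathcal M$ is denoted by $\nu$. It equals the number of companion blocks in the Frobenius normal form of $\mathcal M$. "Almost all" refers to Lebesgue measure.

## 2. Block-Krylov subspaces and their representations.

In this section, we fix the setting and the measure of storage.

### 2.1. Block-Krylov subspaces.

Let $\mathcal M\in\mathbb C^{N\times N}$ and $\mathcal R=[\,r_1\ \cdots\ r_m\,]\in\mathbb C^{N\times m}$. Following [1, 7], delete from $[\,\mathcal R\ \ \mathcal M\mathcal R\ \ \mathcal M^2\mathcal R\ \cdots]$ every column that depends linearly on its predecessors. Let $N_0$ columns remain. The first $n$ of them span the *block-Krylov subspace* $\mathcal K_n(\mathcal M,\mathcal R)$. Hence

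$$
\mathcal K_n(\mathcal M,\mathcal R)=\operatorname{span}\{\mathcal M^jr_b:\ 1\le b\le m,\ 0\le j<k_b(n)\},\qquad \sum_{b=1}^m k_b(n)=n, \tag{2.1}
$$

where each $k_b(n)$ is nondecreasing in $n$. Our construction uses only (2.1), so it also covers the inexact deflation allowed in [7].

The lower bound is stated for $k$ complete block steps, that is, for

$$
\mathcal K^{[k]}(\mathcal M,\mathcal R):=\operatorname{range}[\,\mathcal R\ \ \mathcal M\mathcal R\ \cdots\ \mathcal M^{k-1}\mathcal R\,].
$$

With exact deflation, this is $\mathcal K_n(\mathcal M,\mathcal R)$ for some $n\le mk$.

The matrices of Case I in [7] have $N=ln_0$ and

$$
\mathcal M=(c\otimes I_{n_0})\,[\,M^{(1)}\ \cdots\ M^{(l)}\,]+\Sigma\otimes I_{n_0},\qquad \mathcal R=c\otimes R, \tag{2.2}
$$

where $c\in\mathbb C^l$ has no zero entry, $\Sigma\in\mathbb C^{l\times l}$, $M^{(i)}\in\mathbb C^{n_0\times n_0}$, and $R\in\mathbb C^{n_0\times m}$. The pair $(\Sigma,c)$ is *controllable* if $[\,c\ \ \Sigma c\ \cdots\ \Sigma^{l-1}c\,]$ is nonsingular.

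### 2.2. Representations with $d$ copies.

We consider starting blocks $\mathcal R=\mathcal BR$, where $\mathcal B$ is fixed and $R$ is an arbitrary matrix with $m$ columns. In (2.2), $\mathcal B=c\otimes I_{n_0}$.

A *representation with $d$ copies and of size $(\hat n,s)$* consists of matrices $C_1,\dots,C_d\in\mathbb C^{N\times\hat n}$ such that, for every $R$, some subspace $S\subseteq\mathbb C^{\hat n}$ with $\dim S\le s$ satisfies

$$
\mathcal K^{[k]}(\mathcal M,\mathcal BR)\subseteq C_1S+C_2S+\dots+C_dS. \tag{2.3}
$$

Equivalently, every basis $\mathcal V$ of the left-hand side can be written as

$$
\mathcal V=\sum_{i=1}^d C_i\,W\,U^{(i)},\qquad W\in\mathbb C^{\hat n\times s}. \tag{2.4}
$$

The $C_i$ may depend on $\mathcal M$ in any way, and $W$ and the $U^{(i)}$ may depend on all the data. As in [7], the $C_i$ do not depend on $R$. Otherwise one could simply take $C_1=\mathcal V$.

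The *compression factor* is $Nmk/(\hat ns)$. It compares the number of entries of the first $k$ Krylov blocks with that of $W$.

We call the copies *independent* if the ranges of $C_1,\dots,C_d$ form a direct sum. Both theorems of [7] give independent copies. For (2.2), Freund's representation has $C_i=e_i\otimes I_{n_0}$, size $(n_0,mk)$, and factor $l$.

## 3. Main results.

We state the construction first, then the lower bound, and then their joint consequence. The proofs follow in Section 4.

### 3.1. The construction.

**Theorem 3.1.** *Let $t,q\ge1$ be integers, $d=t+q-1$, and $\varepsilon>0$. There is a constant $\gamma=\gamma(t,q,\varepsilon)$ with the following property. For every $N$ and every $\mathcal M\in\mathbb C^{N\times N}$, there are $C_1,\dots,C_d\in\mathbb C^{N\times\hat n}$ such that, for every $m$ and every $\mathcal R\in\mathbb C^{N\times m}$,*

$$
\mathcal K_n(\mathcal M,\mathcal R)\subseteq C_1S_n+\dots+C_dS_n,\qquad n=1,2,\dots,N_0, \tag{3.1}
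$$

*with subspaces $S_1\subseteq S_2\subseteq\dots\subseteq S_{N_0}\subseteq\mathbb C^{\hat n}$. Each of the following two sets of bounds is achieved by some choice of the $C_i$:*

(a) $\hat n=\lceil N/t\rceil$ *and* $\dim S_n\le(1+\varepsilon)\,n/q+\gamma\,(m+\nu)$;

(b) $\hat n\le(1+\varepsilon)N/t+2$ *and* $\dim S_n\le(1+\varepsilon)\,n/q+\gamma\,m$.

No structure of $\mathcal M$ or $\mathcal R$ is assumed, and the $C_i$ do not depend on $n$. Since the $S_n$ are nested, one matrix $W$ serves for all $n$ in (2.4). The $U^{(i)}$ are now rectangular, and their $n$-th columns vanish below row $\dim S_n$. This staircase form takes the place of the triangular form in [7].

### 3.2. The lower bound.

We treat two settings at once.

* **Setting A.** The matrix $\mathcal M\in\mathbb C^{N\times N}$ is arbitrary and $\mathcal B=I_N$. We put $l:=1$ and $\Delta:=(m+\nu)k$.
* **Setting B.** The matrix $\mathcal M$ has the form (2.2), $(\Sigma,c)$ is controllable, and $\mathcal B=c\otimes I_{n_0}$. The tuple $(M^{(1)},\dots,M^{(l)})$ lies outside a null set $\mathcal E$ that depends only on $\Sigma$, $c$, and $n_0$, and is constructed in Lemma 4.3. We put $\Delta:=(m+l)k$.

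**Theorem 3.2.** *In either setting, assume that $k\ge l$ and $\Delta<N$. Let $C_1,\dots,C_d\in\mathbb C^{N\times\hat n}$ be arbitrary, and set $t:=\lceil(N-\Delta)/\hat n\rceil$. For almost all $R$, the following holds. If a subspace $S$ satisfies (2.3), then $t\le d$,*

$$
\dim S\ \ge\ \frac{m(k-l+1)}{d-t+1}, \tag{3.2}
$$

*and*

$$
\hat n\,\dim S\ \ge\ \frac{(N-\Delta)\,m\,(k-l+1)}{\lfloor(d+1)^2/4\rfloor}. \tag{3.3}
$$

*If, in addition, the copies are independent and $N>(d+1)\Delta$, then*

$$
\hat n\ge(N-\Delta)/d\qquad\text{and}\qquad\dim S\ge m(k-l+1). \tag{3.4}
$$

An exceptional set is necessary in Setting B. For example, if all $M^{(i)}$ vanish, then Freund's matrices $C_i$ and $S=\operatorname{range}R$ satisfy (2.3) for every $k$.

### 3.3. The optimal compression factor.

**Corollary 3.3.** *Fix $d$, $l$, and $m$, and let $k\to\infty$ and $k/N\to0$. Consider any sequence of matrices in Setting B, or in Setting A with bounded $\nu$. Then the largest compression factor of a representation with $d$ copies converges to*

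$$
\left\lfloor\frac{(d+1)^2}{4}\right\rfloor .
$$

*With independent copies, the factor is at most $d+o(1)$. In Setting B with $d\ge l$, the smallest $s$ for which there is a representation of size $(n_0,s)$ is*

$$
s=(1+o(1))\,\frac{mk}{d-l+1}. \tag{3.5}
$$

The corollary shows how far Freund's theorem can be improved for almost all matrices (2.2) with controllable $(\Sigma,c)$. His factor $l$ is asymptotically optimal for $l$ independent copies, and hence under every change of state-space basis. It is also asymptotically optimal for $l$ arbitrary copies of a subspace of $\mathbb C^{n_0}$. Without these restrictions, the comparison is as follows.

| Number of copies $d=l$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Factor in [7] | 2 | 3 | 4 | 5 | 10 |
| Optimal limiting factor | 2 | 4 | 6 | 9 | 30 |

By (3.5), there is also a gain within the original state space $\mathbb C^{n_0}$. A single additional copy asymptotically halves the dimension of $S$, whatever the order $l$.

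## 4. Proofs.

The construction rests on a polynomial identity. We use it to factor the low powers of one special matrix, and then transfer the result to arbitrary matrices. The lower bound is proved separately.

### 4.1. A polynomial identity.

Let $t,q,d,\varepsilon$ be as in Theorem 3.1, and let $\omega$ be a primitive $t$-th root of unity.

**Lemma 4.1.** *There are positive integers $K$ and $L\le(1+\varepsilon)K/q$, polynomials $h$, $g\ne0$, $\varphi_1,\dots,\varphi_L$, and scalars $u_{jia}$ such that the polynomials*

$$
F_j(x,\lambda)=\sum_{i=1}^d\sum_{a=1}^L u_{jia}\,x^{i-1}\varphi_a(\lambda),\qquad 0\le j<K, \tag{4.1}
$$

*satisfy*

$$
F_j\bigl(h(\omega^\rho\lambda),\lambda\bigr)=
\begin{cases} g(\lambda)\,\lambda^j, & \rho=0,\\ 0, & 1\le\rho<t.\end{cases} \tag{4.2}
$$

The proof uses the fact that a large box of monomials grows very little under multiplication by its variables. This is the Følner property familiar from amenable algebras [4].

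*Proof.* Choose a positive integer $D$ with $(1+1/D)^{t-1}<1+\varepsilon$, and put

$$
\Gamma:=\{0,\dots,q-1\}\times\{0,\dots,D-1\}^{t-1},\qquad \tau:=|\Gamma|=qD^{t-1}.
$$

Elements of $\Gamma$ are written as $\beta=(\beta_0,\dots,\beta_{t-1})$. Pick distinct positive numbers $\xi_\beta$, $\beta\in\Gamma$. The $t\tau$ points $\omega^\rho\xi_\beta$, $0\le\rho<t$, are distinct. By interpolation, there is a polynomial $h$ with

$$
h(\xi_\beta)=-1-\beta_0,\qquad h(\omega^\rho\xi_\beta)=\beta_\rho\quad(1\le\rho<t). \tag{4.3}
$$

Set $h_\rho(\lambda):=h(\omega^\rho\lambda)$ and $T_\alpha:=\prod_{\rho=0}^{t-1}h_\rho^{\alpha_\rho}$ for $\alpha\in\Gamma$. By (4.3), the matrix $[T_\alpha(\xi_\beta)]$ is a Kronecker product of nonsingular Vandermonde matrices, and so it is nonsingular.

Let $\psi(\lambda):=\prod_{\beta\in\Gamma}(\lambda-\xi_\beta)$. The polynomials $\psi^\mu\lambda^r$, with $\mu\ge0$ and $0\le r<\tau$, take each degree exactly once. They therefore form a basis of $\mathbb C[\lambda]$. Hence

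$$
T_\alpha=\sum_{r=0}^{\tau-1}A_{\alpha r}(\psi)\,\lambda^r \tag{4.4}
$$

for a $\tau\times\tau$ polynomial matrix $A(z)$. Evaluation at the zeros of $\psi$ gives $[T_\alpha(\xi_\beta)]=A(0)\,[\xi_\beta^r]$. Thus $\delta(z):=\det A(z)$ satisfies $\delta(0)\neq0$. Multiplying (4.4) by the adjugate of $A(\psi)$, we obtain

$$
\delta(\psi)\,\lambda^r=\sum_{\alpha\in\Gamma}(\operatorname{adj}A)_{r\alpha}(\psi)\,T_\alpha,\qquad 0\le r<\tau. \tag{4.5}
$$

Let $e$ be the largest degree of an entry of $\operatorname{adj}A$. Choose a positive integer $\kappa$ with

$$
(1+1/D)^{t-1}(1+e/\kappa)\le1+\varepsilon,
$$

and set $K:=\kappa\tau$. For $j<K$, the monomial $\lambda^j$ is a linear combination of the $\psi^\mu\lambda^r$ with $\mu<\kappa$. By (4.5), there are $f_{j\alpha}\in\Pi_{\kappa+e}$ such that

$$
\delta(\psi)\,\lambda^j=\sum_{\alpha\in\Gamma}f_{j\alpha}(\psi)\,T_\alpha. \tag{4.6}
$$

Now define

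$$
F_j(x,\lambda):=\Biggl(\prod_{\rho=1}^{t-1}(x-h_\rho)\Biggr)\sum_{\alpha\in\Gamma}f_{j\alpha}(\psi)\,x^{\alpha_0}\prod_{\rho=1}^{t-1}h_\rho^{\alpha_\rho},
\qquad
g:=\delta(\psi)\prod_{\rho=1}^{t-1}(h_0-h_\rho).
$$

The first factor of $F_j$ gives (4.2) for $\rho\ge1$, and (4.6) gives it for $\rho=0$. By (4.3) and $\delta(0)\neq0$, we have $g(\xi_\beta)\neq0$.

The degree of $F_j$ in $x$ is at most $(t-1)+(q-1)=d-1$. Its coefficients are linear combinations of the polynomials

$$
\psi^\mu\,h_1^{\theta_1}\cdots h_{t-1}^{\theta_{t-1}},\qquad 0\le\mu<\kappa+e,\quad 0\le\theta_\rho\le D.
$$

Take these as $\varphi_1,\dots,\varphi_L$. Then (4.1) holds, and

$$
L=(\kappa+e)(D+1)^{t-1}\le(1+\varepsilon)\,\kappa D^{t-1}=(1+\varepsilon)K/q.\qquad\square
$$

The next lemma turns (4.2) into a matrix identity. By a *companion matrix* of order $N$, we mean a matrix $X$ with $Xe_i=e_{i+1}$ for $1\le i<N$.

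**Lemma 4.2.** *Suppose that (4.1) and (4.2) hold with $g\ne0$. For every $N\ge1$, there are a companion matrix $X$ of order $N$ and matrices $G_i\in\mathbb C^{N\times\lceil N/t\rceil}$ and $H_a\in\mathbb C^{\lceil N/t\rceil\times N}$ such that*

$$
X^j=\sum_{i=1}^d\sum_{a=1}^Lu_{jia}\,G_iH_a,\qquad 0\le j<K. \tag{4.7}
$$

*Proof.* Choose $\lceil N/t\rceil$ distinct positive numbers $\eta_\mu$ such that $g(\omega^\rho\eta_\mu)\ne0$ for all $\rho$ and $\mu$. Select $N$ distinct points $\lambda_1,\dots,\lambda_N$ among the $\omega^\rho\eta_\mu$, and let $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Define $E\in\mathbb C^{N\times\lceil N/t\rceil}$ by $E_{y\mu}=1$ if $|\lambda_y|=\eta_\mu$, and $E_{y\mu}=0$ otherwise. Put

$$
G_i:=h(\Lambda)^{i-1}E,\qquad H_a:=E^T\varphi_a(\Lambda)\,g(\Lambda)^{-1}.
$$

The $(y,z)$ entry of the right-hand side of (4.7) is

$$
(EE^T)_{yz}\ \frac{F_j\bigl(h(\lambda_y),\lambda_z\bigr)}{g(\lambda_z)}.
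$$

The first factor is $1$ if $\lambda_y=\omega^\rho\lambda_z$ for some $\rho$, and $0$ otherwise. By (4.2), the entry is therefore $\lambda_z^j$ for $y=z$, and $0$ for $y\neq z$. This proves (4.7) with $\Lambda$ in place of $X$. Since $\Lambda$ has distinct eigenvalues, it is similar to a companion matrix. We absorb the similarity into the $G_i$ and $H_a$. $\square$

For a vector $v$, let $S[v]:=\operatorname{span}\{H_1v,\dots,H_Lv\}$. Then (4.7) gives

$$
X^jv\in G_1S[v]+\dots+G_dS[v]\quad(0\le j<K),\qquad \dim S[v]\le L. \tag{4.8}
$$

### 4.2. Proof of Theorem 3.1.

Take $K$ and $L$ from Lemma 4.1, and set $K_1:=\lceil K/\varepsilon\rceil$ and $\gamma:=L+tK_1$. A similarity transformation of $\mathcal M$ can be absorbed into the $C_i$ and $\mathcal R$. We may thus assume that $\mathcal M$ is in Frobenius normal form. It is then a direct sum of $\nu$ companion matrices whose characteristic polynomials form a divisibility chain.

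*Part (a).* Let $X$ be the matrix of order $N$ from Lemma 4.2, and put $C_i:=G_i$. The matrices $\mathcal M$ and $X$ can differ only in the last column of each of the $\nu$ blocks. Hence the range of $\mathcal M-X$ is spanned by $\nu$ vectors $y_1,\dots,y_\nu$. Define

$$
S_n:=\sum_{\beta=1}^\nu S[y_\beta]\ +\ \sum_{b=1}^m\ \sum_{0\le\mu<k_b(n)/K}S[\mathcal M^{\mu K}r_b].
$$

These subspaces are nested.

Every spanning vector in (2.1) has the form $\mathcal M^jv$, where $0\le j<K$ and $v=\mathcal M^{\mu K}r_b$ is one of the vectors in this definition. Telescoping gives

$$
\mathcal M^jv=X^jv+\sum_{\rho=0}^{j-1}X^\rho\,(\mathcal M-X)\,\mathcal M^{j-1-\rho}v.
$$

The sum is a linear combination of the vectors $X^\rho y_\beta$ with $\rho<K$. By (4.8), every term on the right lies in $\sum_iC_iS_n$. This proves (3.1). Finally,

$$
\dim S_n\le L\Bigl(\nu+\sum_{b=1}^m\lceil k_b(n)/K\rceil\Bigr)\le L\,(\nu+m+n/K). \tag{4.9}
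$$

Since $L/K\le(1+\varepsilon)/q$, part (a) follows.

*Part (b).* Write $\mathcal M=\mathcal M'\oplus\mathcal M''$, where $\mathcal M'$ contains the companion blocks of order at least $K_1$. Let $N'$ and $N''$ be the orders of the two summands, and split $r_b=(r_b',r_b'')$ accordingly. An empty summand is omitted.

First consider $\mathcal M'$. Let its blocks have orders $N_\beta$, and let $z_\beta$ be the first unit vector of block $\beta$. The vectors $(\mathcal M')^\rho z_\beta$, $0\le\rho<N_\beta$, form a basis of $\mathbb C^{N'}$. Apply Lemma 4.2 with the order

$$
\tilde N:=\sum_\beta(N_\beta+K-1)\le(1+\varepsilon)N'.
$$

Label the unit vectors of $\mathbb C^{\tilde N}$ consecutively, block by block, as $e_{\beta,\rho}$ with $0\le\rho\le N_\beta+K-2$. Define linear maps $Y$ and $J$ by

$$
Ye_{\beta,\rho}=(\mathcal M')^\rho z_\beta\quad(0\le\rho\le N_\beta+K-2),\qquad
J(\mathcal M')^\rho z_\beta=e_{\beta,\rho}\quad(0\le\rho<N_\beta).
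$$

For $\rho<N_\beta$ and $j<K$, we have $X^je_{\beta,\rho}=e_{\beta,\rho+j}$. Hence $(\mathcal M')^j=YX^jJ$ for $0\le j<K$. Put

$$
C_i':=YG_i,\qquad S_n':=\sum_{b=1}^m\ \sum_{0\le\mu<k_b(n)/K}S\bigl[J(\mathcal M')^{\mu K}r_b'\bigr].
$$

By (4.8), $\sum_iC_i'S_n'$ contains $(\mathcal M')^jr_b'$ for all $j<k_b(n)$. Moreover, $\dim S_n'\le L(m+n/K)$.

Next consider $\mathcal M''$. By the divisibility chain, its minimal polynomial has degree less than $K_1$. All vectors $(\mathcal M'')^jr_b''$, $j\ge0$, therefore lie in one space of dimension at most $mK_1$. Partition the coordinates of $\mathbb C^{N''}$ into $t$ groups of size at most $\lceil N''/t\rceil$. Cut a basis of that space into the corresponding pieces, pad them with zeros to length $\lceil N''/t\rceil$, and let $S''$ be their span. For $i\le t$, let $C_i''$ discard the padding and put a piece back into group $i$. For $t<i\le d$, let $C_i'':=0$. Then $\sum_iC_i''S''$ contains all $(\mathcal M'')^jr_b''$, and $\dim S''\le tmK_1$.

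The matrices $C_i:=C_i'\oplus C_i''$ and the nested subspaces $S_n:=S_n'\times S''$ satisfy (3.1). Their sizes are

$$
\hat n=\lceil\tilde N/t\rceil+\lceil N''/t\rceil\le(1+\varepsilon)N/t+2,\qquad \dim S_n\le(1+\varepsilon)\,n/q+\gamma m.\qquad\square
$$

### 4.3. Proof of Theorem 3.2.

We first show that any $l$ linearly independent polynomials in $\mathcal M$ of degree less than $k$, applied to $\mathcal B$, span nearly the whole space.

**Lemma 4.3.** *The null set $\mathcal E$ can be chosen so that the following holds. In both settings, for all $k\ge l$ and all linearly independent $p_1,\dots,p_l\in\Pi_k$,*

$$
\operatorname{rank}[\,p_1(\mathcal M)\mathcal B\ \cdots\ p_l(\mathcal M)\mathcal B\,]\ \ge\ N-\Delta+mk. \tag{4.10}
$$

*In Setting B, the eigenvalues of $\mathcal M$ are distinct.*

*Proof.* In Setting A, $p_1(\mathcal M)$ is a nonzero multiple of a product of fewer than $k$ factors $\mathcal M-\zeta I$. Each factor has nullity at most $\nu$. The rank is thus at least $N-\nu k$, which is (4.10).

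In Setting B, the required bound is $N-lk$. Fix $k\ge l$. The rank in (4.10) depends only on the tuple $(M^{(1)},\dots,M^{(l)})$ and on $P:=\operatorname{span}\{p_1,\dots,p_l\}$. The pairs for which the bound fails form a Zariski-closed subset of $\mathbb C^{ln_0^2}\times\operatorname{Gr}(l,\Pi_k)$. The Grassmannian is projective, and projection along a projective variety maps closed sets to closed sets [8, Lecture 3]. Hence the tuples for which the bound fails for some $P$ form an algebraic set $\mathcal E_k$. The tuples for which $\mathcal M$ has a multiple eigenvalue form an algebraic set $\mathcal E_0$.

We exhibit one tuple outside all these sets. Each of them is then a null set, and we take $\mathcal E$ to be their countable union.

Let $M^{(i)}=\operatorname{diag}(f_{1i},\dots,f_{n_0i})$. Each subspace $\mathbb C^l\otimes e_j$ is invariant under $\mathcal M$, which acts on it as

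$$
A_j=\Sigma+c\,[\,f_{j1}\ \cdots\ f_{jl}\,].
$$

Also, $\mathcal Be_j=c\otimes e_j$. For a controllable pair $(\Sigma,c)$, the pole-placement theorem [9, Chapter 3] states that the eigenvalues $\lambda_{j1},\dots,\lambda_{jl}$ of $A_j$ can be prescribed arbitrarily, and that $(A_j,c)$ is again controllable. We choose the $N$ numbers $\lambda_{ja}$ to be algebraically independent over $\mathbb Q$. In particular, they are distinct.

By controllability, $c$ has no zero coordinate in an eigenbasis of $A_j$. The rank in (4.10) is therefore $\sum_j\rho_j$, where

$$
\rho_j:=\operatorname{rank}\bigl[p_i(\lambda_{ja})\bigr]_{a,i=1}^l .
$$

Choose the basis $p_1,\dots,p_l$ of $P$ in reduced echelon form. Then at most $l(k-l)$ of its coefficients differ from $0$ and $1$. For each $j$, select $\rho_j$ of the numbers $\lambda_{ja}$ whose rows in the displayed matrix are linearly independent. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the coefficients of the $p_i$ and by all selected numbers.

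If $\rho_j=l$, then all $\lambda_{ja}$ belong to $\mathbb F$. If $\rho_j<l$, then the selected rows annihilate some nonzero $x\in\mathbb F^l$, and hence all $l$ rows do. The nonzero polynomial $\sum_ix_ip_i\in\mathbb F[\lambda]$ then vanishes at $\lambda_{j1},\dots,\lambda_{jl}$. Thus all $N$ numbers $\lambda_{ja}$ are algebraic over $\mathbb F$. Comparing transcendence degrees gives

$$
N\le l(k-l)+\sum_j\rho_j .
$$

So this tuple satisfies (4.10) for every $k\ge l$ and every $P$. $\square$

The next lemma shows that a fixed subspace of large codimension captures very little of a typical block-Krylov subspace. Its first step is a standard maximal-rank argument, which goes back to Flanders [6].

**Lemma 4.4.** *In either setting, let $k\ge l$, and let $Z\subseteq\mathbb C^N$ be a subspace with $\dim Z<N-\Delta$. For almost all $R$, the image of $\mathcal K^{[k]}(\mathcal M,\mathcal BR)$ in $\mathbb C^N/Z$ has dimension at least $m(k-l+1)$.*

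*Proof.* This image is the range of the linear map

$$
\Phi_R:(\Pi_k)^m\to\mathbb C^N/Z,\qquad \Phi_R(p_1,\dots,p_m)=\sum_{b=1}^mp_b(\mathcal M)\,\mathcal BRe_b+Z,
$$

which depends linearly on $R$. Its rank is maximal outside a proper algebraic set. Let $R_0$ attain the maximal rank $\rho$. We claim that

$$
\Phi_R(\ker\Phi_{R_0})\subseteq\operatorname{range}\Phi_{R_0}\qquad\text{for all }R. \tag{4.11}
$$

Suppose that $x\in\ker\Phi_{R_0}$ violates (4.11). Choose $x_1,\dots,x_\rho$ whose images under $\Phi_{R_0}$ are linearly independent. For small $\zeta\neq0$, the vectors

$$
\Phi_{R_0+\zeta R}\,x_1,\ \dots,\ \Phi_{R_0+\zeta R}\,x_\rho,\qquad \zeta^{-1}\Phi_{R_0+\zeta R}\,x=\Phi_Rx
$$

are linearly independent. This contradicts the maximality of $\rho$ and proves (4.11).

Put $Z':=Z+\mathcal K^{[k]}(\mathcal M,\mathcal BR_0)$ and

$$
Q:=\{p\in\Pi_k:\ \operatorname{range}\bigl(p(\mathcal M)\mathcal B\bigr)\subseteq Z'\}.
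$$

Applying (4.11) to all matrices $R$ with a single nonzero column shows that $\ker\Phi_{R_0}\subseteq Q^m$. Since $\dim Z'<N-\Delta+mk$, Lemma 4.3 gives $\dim Q\le l-1$. Hence $\rho\ge mk-m(l-1)$. $\square$

We can now prove Theorem 3.2. For $\mathcal I\subseteq\{1,\dots,d\}$, let $Z_{\mathcal I}:=\sum_{i\in\mathcal I}\operatorname{range}C_i$. These finitely many subspaces do not depend on $R$. Modulo $Z_{\mathcal I}$, the right-hand side of (2.3) has dimension at most $(d-|\mathcal I|)\dim S$. By Lemma 4.4, for almost all $R$, every $S$ satisfying (2.3) obeys

$$
(d-|\mathcal I|)\dim S\ge m(k-l+1)>0\qquad\text{whenever}\quad\dim Z_{\mathcal I}<N-\Delta. \tag{4.12}
$$

For $\mathcal I=\{1,\dots,d\}$, the left-hand side is zero. Therefore

$$
d\,\hat n\ \ge\ \sum_{i=1}^d\operatorname{rank}C_i\ \ge\ N-\Delta, \tag{4.13}
$$

and so $t\le d$.

For $|\mathcal I|=t-1$, we have $\dim Z_{\mathcal I}\le(t-1)\hat n<N-\Delta$. Thus (4.12) gives (3.2). Together with $\hat n\ge(N-\Delta)/t$ and $t(d-t+1)\le\lfloor(d+1)^2/4\rfloor$, this yields (3.3).

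Finally, let the copies be independent and $N>(d+1)\Delta$. By (4.13), some $C_i$ has rank at least $(N-\Delta)/d>\Delta$. By independence, the ranges of the other $d-1$ matrices span a space of dimension less than $N-\Delta$. Applying (4.12) to these $d-1$ indices, and using (4.13), we obtain (3.4). $\square$

### 4.4. Proof of Corollary 3.3.

In Setting B, $\nu=1$ by Lemma 4.3. In both cases, then, $\nu$ is bounded and $\Delta=o(N)$. By (3.3), every compression factor is at most $\lfloor(d+1)^2/4\rfloor+o(1)$. By (3.4), it is at most $d+o(1)$ for independent copies.

Conversely, apply Theorem 3.1(a) with $t=\lceil d/2\rceil$ and $q=d+1-t$, so that $tq=\lfloor(d+1)^2/4\rfloor$. For each fixed $\varepsilon>0$, this gives a factor of at least $tq/(1+\varepsilon)-o(1)$. Since $\varepsilon$ is arbitrary, the first assertion follows.

For $\hat n=n_0$ and $\Delta<n_0$, the integer $t$ in Theorem 3.2 equals $l$. Hence (3.2) gives the lower bound in (3.5). Theorem 3.1(a), with $t=l$ and $q=d-l+1$, gives the upper bound. $\square$

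## 5. Matrices of higher-order systems and integro-DAEs.

In this section, we check that almost all systems of the two types studied in [7] fall under Setting B. We then give an example with explicit constants.

### 5.1. Systems of order $l$.

Let $P(s)=\sum_{i=0}^ls^iP_i$ be the matrix polynomial of the system, and let $s_0\ne0$ be an expansion point with $P(s_0)$ nonsingular. By [7, Section 5], Padé-type model reduction leads to matrices (2.2) with

$$
c=[\,1\ \ s_0\ \cdots\ s_0^{l-1}\,]^T,\qquad M^{(i)}=\hat P_0^{-1}\hat P_i,\qquad \hat P_i=\sum_{j=0}^{l-i}s_0^jP_{i+j}.
$$

The matrix $\Sigma$ is strictly lower triangular, with entries $-1$ on its first subdiagonal. Thus $[\,c\ \ \Sigma c\ \cdots\ \Sigma^{l-1}c\,]$ is lower triangular with diagonal entries $\pm1$, and $(\Sigma,c)$ is controllable.

The map $(P_0,\dots,P_l)\mapsto(\hat P_0,\dots,\hat P_l)$ is a linear bijection. For fixed nonsingular $\hat P_0$, so is the map $(\hat P_1,\dots,\hat P_l)\mapsto(M^{(1)},\dots,M^{(l)})$. By Fubini's theorem, Setting B holds for almost all $P_0,\dots,P_l$.

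### 5.2. First-order integro-DAEs.

Consider the systems of [7, Section 6], with coefficients $P_1,P_0,P_{-1}$ and with the trivial factorization of $P_{-1}$. Let $s_0\neq0$, and let $Q_0=s_0P_1+P_0+s_0^{-1}P_{-1}$ be nonsingular. The resulting matrices of Case II in [7] also have the form (2.2), with $l=2$ and

$$
c=\begin{bmatrix}1\\ s_0^{-1}\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}0&0\\0&s_0^{-1}\end{bmatrix},\qquad
M^{(1)}=Q_0^{-1}P_1,\qquad M^{(2)}=-s_0^{-1}Q_0^{-1}P_{-1}.
$$

This pair $(\Sigma,c)$ is controllable. By the same argument as above, Setting B holds for almost all coefficients.

### 5.3. An explicit example with three copies.

For $t=q=2$, the identity (4.2) has a short solution. Put

$$
h(\lambda)=\lambda^2+\lambda,\qquad y=h(-\lambda)=\lambda^2-\lambda,\qquad g(\lambda)=2\lambda.
$$

Let $K$ be even. For $j<K$, write $\lambda^j=f_j(y)+\lambda\tilde f_j(y)$ with $f_j,\tilde f_j\in\Pi_{K/2}$, and set

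$$
F_j(x,\lambda)=(x-y)\,f_j(y)+\tfrac12(x-y)^2\,\tilde f_j(y).
$$

This vanishes at $x=h(-\lambda)$. Since $h(\lambda)-y=2\lambda$, it equals $2\lambda\cdot\lambda^j$ at $x=h(\lambda)$. Its coefficients lie in the span of $1,y,\dots,y^{K/2+1}$, so we may take $L=K/2+2$.

Now consider a second-order system with $m=1$ and $\nu=1$. By the first inequality in (4.9), three copies of a subspace $S_n\subseteq\mathbb C^{n_0}$ suffice, with

$$
\dim S_n\le(K/2+2)\bigl(\lceil n/K\rceil+1\bigr).
$$

For $K$ close to $2\sqrt n$, this is $n/2+O(\sqrt n)$.

For instance, $n=400$ and $K=40$ give at most $242$ vectors of length $n_0$, whereas the representation in [7] uses $400$. The factor $800/242$ already exceeds the number of copies. For almost all such systems with $n_0>1200$, Theorem 3.2 shows that two copies require at least $399$ vectors of length $n_0$, and that three copies require at least $200$.

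## 6. Concluding remarks.

For almost all higher-order systems, and in the limit of Corollary 3.3, $d$ copies can shorten the stored vectors by an integer factor $t$ and reduce their number by an integer factor $q$ exactly when $t+q\le d+1$. Freund's representation is the endpoint $q=1$ of this trade-off, and keeping every $d$-th Krylov vector is the endpoint $t=1$. The best compression lies halfway between them.

Some restriction on the Krylov dimension is needed for the lower bound. If $mk=N$, then $d$ independent copies of $\mathbb C^{\lceil N/d\rceil}$ cover all of $\mathbb C^N$, and the factor is close to $d^2$.

Two related phenomena are known in other settings. The quantity $d-t+1$ also governs the dimension of spaces of matrices with $d$ rows whose nonzero members have rank at least $t$ [15]. Packing many products into one matrix product, as (4.7) does, is the theme of Strassen's degenerations of matrix multiplication [16]; see [5] for recent work on these. Our proofs use neither result.

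The matrices $C_i$ constructed here come from the Frobenius normal form. They are dense in general, they may be ill-conditioned, and the constant $\gamma$ is large. We leave open whether a factor larger than $l$ can be reached with $l$ copies whose maps are as cheap to apply as $\mathcal M$ itself.
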